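\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\ii}{\sqrt{-1}}
\newcommand{\hrho}{\widehat{\rho}_{J-j+1}}
\newcommand{\brho}{\widehat{\boldsymbol{\rho}}_{J-j+1}}
\newcommand{\op}{\mathrm{op}}

\title{A short proof of the limit theorems for wavelet-based lead-lag estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the two limit theorems of Hayashi and Koike for wavelet-based lead-lag analysis. We work in their Brownian model, at a fixed wavelet level, with c\`adl\`ag volatilities and observations missing completely at random. Both theorems follow from one law of large numbers, uniform in the lag and locally uniform in time. It holds whenever the filter length $L$ and the grid size $\tau_J$ satisfy $L\to\infty$ and $L\tau_J\to0$. The proof combines bilinearity in the volatilities, an autoregressive identity for interpolated prices, and Burkholder's inequality. Under the original non-degeneracy conditions, it also shows that the error of the lag estimator is $O_p(\tau_J)$, with no H\"older condition on the volatilities.

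\medskip
\noindent\textit{Keywords}: Burkholder's inequality; High-frequency data; Lead-lag effect; Missing observations; Wavelet.
\end{abstract}

\section{Introduction}

Two assets exhibit a lead-lag effect when the present returns of one are correlated with the later returns of the other. Hoffmann, Rosenbaum and Yoshida \cite{HRY} described this effect by a time shift between two continuous semimartingales, and estimated the shift by maximizing an empirical cross-covariance. Since traders act on different horizons, one shift may not be enough. Hayashi and Koike \cite{HK} therefore introduced a model in which each dyadic frequency band has its own correlation and its own lag. Their main result \cite[Theorem 1]{HK} identifies the limit of a wavelet cross-covariance estimator along a sequence of lags, in the presence of stochastic volatility and missing observations. A second result \cite[Theorem 2]{HK} gives a rate for the associated lag estimator.

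Our purpose is to prove both results by one short argument. To our knowledge, the original proofs are the only ones available. The first rests on nine lemmas and involves tightness for the Skorokhod topology, a limit theorem for stochastic integrals, entrywise covariance bounds, and a derivative estimate for Daubechies' filters. The second adds six lemmas and involves Orlicz norms, a moment inequality for dependent sequences, and a growing number of blocks. The sequel \cite{HK2} treats a different estimator, which avoids interpolation, under H\"older continuous volatilities and subpolynomial filter lengths. The recent work \cite{SHK} concerns point processes.

We replace these tools by three observations.
\begin{enumerate}[label=(\roman*)]
\item The estimator is a bilinear form in the two vectors of returns, and its operator norm is bounded uniformly in the lag, the time and the filter length. By density, it suffices to treat volatilities that are indicators of fixed intervals.
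\item The interpolated returns are \emph{exactly} a bounded filter of the true returns plus a bounded filter of a martingale difference sequence.
\item The centered estimator is then a sum of four terms, each handled by Burkholder's inequality. Its sixth moment is so small that we can sum over all lags and all times, so no tightness argument is needed.
\end{enumerate}
The resulting statements contain those of \cite{HK} and have weaker hypotheses; see Remarks \ref{rmk:one} and \ref{rmk:two}.

Several ingredients come from earlier work. The geometric filter describing the mean effect of interpolation, the comparison with Gaussian coefficients, and the spectral formula for their covariance are those of \cite{HK}, which uses the sampling scheme of Lo and MacKinlay \cite{LM}. The passage from the cross-covariance to its maximizer follows \cite{HRY,HK}. Freezing an integrand on a fixed partition is standard for power variations (see e.g.~\cite{CNW}), and our stopping argument is Lenglart's \cite{Lenglart}. Splitting a random coefficient into its mean and a centered part is standard for random coefficient autoregressions \cite{NQ}. Controlling Gaussian quadratic forms through operator norms is also standard (see e.g.~\cite{BM}). Our contribution is the way these devices are combined.

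Section \ref{sec:model} recalls the model and the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:summary} summarizes them. Section \ref{sec:proofs} contains the proofs, which use no lemma from \cite{HK}.

\section*{Notation}

We write $(\mathcal{F}u)(\lambda)=\int u(s)e^{-\ii\lambda s}ds$ for the Fourier transform. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|A\|_\op$ is the operator norm of a matrix $A$. For a random variable $\xi$, we set $\|\xi\|_p=E[|\xi|^p]^{1/p}$. The symbols $\to^p$ and $\xrightarrow{ucp}$ denote convergence in probability and locally uniform convergence in probability.

\section{Scale-by-scale lead-lag effects in continuous time}\label{sec:model}

This section describes the setting of \cite{HK}.

\subsection{Specification of the model}

Let $\tau_J=2^{-J-1}$, and let $n=n_J$ satisfy $n\tau_J\to T\in(0,\infty)$ as $J\to\infty$. Fix $\delta\in(0,T)$ and parameters $R_i\in[-1,1]$, $\theta_i\in(-\delta,\delta)$ for $i\geq1$. Put $\Lambda_i=[-2^{i+1}\pi,-2^i\pi)\cup(2^i\pi,2^{i+1}\pi]$ for $i\in\mathbb{Z}$, and
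\[
f_J(\lambda)=\sum_{i=1}^{J+1}R_ie^{-\ii\theta_i\lambda}1_{\Lambda_{J-i+1}}(\lambda).
\]
The driving process $B=(B^1,B^2)$ is Gaussian, each component is a two-sided standard Brownian motion, and for real $u,v\in L^2(\mathbb{R})$,
\begin{equation}\label{csd}
E\left[\int u\,dB^1\int v\,dB^2\right]=\frac{1}{2\pi}\int(\mathcal{F}u)(\lambda)\overline{(\mathcal{F}v)(\lambda)}f_J(\lambda)d\lambda.
\end{equation}
For $\nu=1,2$, the log-price is
\[
X^\nu_t=X^\nu_0+\int_0^t\sigma^\nu_sdB^\nu_s,\qquad t\geq0,
\]
where $\sigma^\nu$ is c\`adl\`ag and adapted to a filtration for which $B^\nu$ is a Brownian motion. The two filtrations may differ. The processes $B$, $X^\nu$ and the filtrations carry a hidden index $J$. The volatilities, which appear in the limits, do not (but see Remark \ref{rmk:general}).

Let $\delta_{\nu,k}$ be the indicator that $X^\nu_{k\tau_J}$ is missing. The variables $\delta_{\nu,k}$, $\nu=1,2$, $k\geq1$, are independent, with $P(\delta_{\nu,k}=1)=\pi_\nu\in[0,1)$. Observations are missing completely at random, that is, this family is independent of $(B,\sigma^1,\sigma^2)$. Previous-tick interpolation gives the prices
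\begin{equation}\label{tick}
\widetilde X^\nu_0=X^\nu_0,\qquad
\widetilde X^\nu_{k+1}=\delta_{\nu,k+1}\widetilde X^\nu_k+(1-\delta_{\nu,k+1})X^\nu_{(k+1)\tau_J},
\end{equation}
and the returns $Y^\nu_k=\widetilde X^\nu_{k+1}-\widetilde X^\nu_k$, denoted by $\Delta^o_kX^\nu$ in \cite{HK}.

\subsection{Construction of the estimators}

For even $L$, let $(h_{j,p})_{p=0}^{L_j-1}$ be the level $j$ Daubechies wavelet filter \cite[Chapter 4]{PW}. It is real, has length $L_j=(2^j-1)(L-1)+1$, and satisfies
\begin{equation}\label{gain}
H_{j,L}(\lambda):=\Bigg|\sum_{p=0}^{L_j-1}h_{j,p}e^{-\ii\lambda p}\Bigg|^2=H_L(2^{j-1}\lambda)\prod_{i=0}^{j-2}H_L(2^i\lambda-\pi),
\end{equation}
where
\[
H_L(\lambda)=2\sin^L(\lambda/2)\sum_{p=0}^{L/2-1}\binom{L/2-1+p}{p}\cos^{2p}(\lambda/2).
\]
The wavelet coefficients are $\mathcal{W}^\nu_{jk}=\sum_{p=0}^{L_j-1}h_{j,p}Y^\nu_{k-p}$ for $k\geq L_j-1$. Lags range over the grid $\mathcal{G}_J=\{l\tau_J:l\in\mathbb{Z},\ |l\tau_J|<\delta\}$. For $l\tau_J\in\mathcal{G}_J$ and $s\geq0$, let $K(l,s)$ be the set of integers $k$ such that both $k$ and $k+l$ lie in $[L_j-1,s/\tau_J]$, and define
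\[
\brho(l\tau_J)_s=\frac{S_{l,s}}{\tau_J(n-|l|-L_j+1)},\qquad
S_{l,s}=\sum_{k\in K(l,s)}\mathcal{W}^1_{jk}\mathcal{W}^2_{j,k+l}.
\]
This formula unites the cases $l\geq0$ and $l<0$ of \cite{HK}. The full-sample estimator is $\hrho(\theta)=\brho(\theta)_{(n-1)\tau_J}$, and $\widehat\theta_j$ is a measurable maximizer of $|\hrho(\theta)|$ over $\theta\in\mathcal{G}_J$.

\section{Asymptotic theory}\label{sec:theory}

The limits involve the functions
\begin{gather*}
D(\lambda)=\frac{1}{2\pi}\left|\frac{e^{-\ii\lambda}-1}{\lambda}\right|^2,\qquad
\Pi(\lambda)=\frac{(1-\pi_1)(1-\pi_2)}{(1-\pi_1e^{\ii\lambda})(1-\pi_2e^{-\ii\lambda})},\\
\Phi_j(b)=2^j\int_{\Lambda_{-j}}D(\lambda)\Pi(\lambda)e^{\ii b\lambda}d\lambda,\qquad
\Sigma_s(\theta)=\frac{1}{T-|\theta|}\int_{\{u:\ u,\,u+\theta\in[0,s]\}}\sigma^1_u\sigma^2_{u+\theta}\,du.
\end{gather*}
The function $\Phi_j$ is real and continuous, and it vanishes at $\pm\infty$ by the Riemann--Lebesgue lemma. The map $(s,\theta)\mapsto\Sigma_s(\theta)$ is continuous on $[0,\infty)\times[-\delta,\delta]$, because its integral is the $L^2(\mathbb{R})$ inner product of $\sigma^11_{[0,s]}$ with a translate of $\sigma^21_{[0,s]}$.

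\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:model}, fix $j\in\mathbb{N}$ and assume that $L\to\infty$ and $L\tau_J\to0$ as $J\to\infty$. Then, for every $t>0$,
\begin{equation}\label{uniform}
\max_{\theta\in\mathcal{G}_J}\sup_{0\leq s\leq t}\left|\brho(\theta)_s-R_j\Sigma_s(\theta)\,\Phi_j\!\left(\frac{\theta-\theta_j}{\tau_J}\right)\right|\to^p0.
\end{equation}
In particular, the following hold for any sequence $\vartheta_J\in\mathcal{G}_J$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item If $\tau_J^{-1}|\vartheta_J-\theta_j|\to\infty$, then $\brho(\vartheta_J)_s\xrightarrow{ucp}0$.
\item If $\tau_J^{-1}(\vartheta_J-\theta_j)\to b\in\mathbb{R}$, then $\brho(\vartheta_J)_s\xrightarrow{ucp}R_j\Sigma_s(\theta_j)\Phi_j(b)$.
\end{enumerate}
\end{theorem}

\begin{rmk}\label{rmk:one}
Theorem 1 of \cite{HK} consists of (a) and (b) under stronger hypotheses. It assumes $L^2\tau_J\to0$ and, in (a), $L^{-1/2}\tau_J^{-1}(\vartheta_J-\theta_j)\to\infty$.
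\end{rmk}

Since \eqref{uniform} is uniform in the lag, it also locates the maximizer.

\begin{theorem}\label{thm:lag}
Under the assumptions of Theorem \ref{thm:main}, suppose that $R_j\neq0$ and $\Sigma_T(\theta_j)\neq0$ a.s. Then $\widehat\theta_j-\theta_j=O_p(\tau_J)$. In particular, $v_J^{-1}(\widehat\theta_j-\theta_j)\to^p0$ whenever $\tau_J^{-1}v_J\to\infty$.
\end{theorem}

\begin{rmk}\label{rmk:two}
Theorem 2 of \cite{HK} reaches the last conclusion when the volatilities are H\"older continuous, $L^2\tau_J^\kappa\to0$ for some $\kappa\in(0,1)$, and $L^{-1/2}\tau_J^{-1}v_J\to\infty$. Thus the loss of a factor $\sqrt L$ relative to \cite{HRY}, discussed in \cite[Remark 8]{HK}, does not occur.\footnote{The same factor appears in the February 2018 version of \cite{HK2}. We recall, but have not confirmed, that a later revision removes it for the estimator studied there. We claim no priority for the idea that it can be removed.}
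\end{rmk}

\begin{rmk}\label{rmk:general}
Two variants of the setting are covered as well. First, the proof of \eqref{uniform} is unchanged if each $\sigma^\nu$ depends on $J$ but its law does not.

Second, it is enough that the missing pattern $\boldsymbol\delta=(\delta_{\nu,k})$ be independent of $X=(X^1,X^2)$. Indeed, take two copies $\boldsymbol\delta',\boldsymbol\delta''$ independent of each other and of everything else. By \eqref{uniform}, the estimators built from them are asymptotically equal, uniformly in $(\theta,s)$. Since $(X,\boldsymbol\delta,\boldsymbol\delta')$ has the law of $(X,\boldsymbol\delta'',\boldsymbol\delta')$, so are those built from $\boldsymbol\delta$ and $\boldsymbol\delta'$.
\end{rmk}

\section{Summary}\label{sec:summary}

In the model of \cite{HK}, at a fixed level and with $L\to\infty$ and $L\tau_J\to0$, one uniform law of large numbers gives the limits of the wavelet cross-covariance estimator. In the non-degenerate case it also gives the rate $\tau_J$ for the lag estimator. The filter enters only through its length and through the boundedness and almost everywhere convergence of its squared gain. We have not studied limit distributions or levels $j$ that grow with $J$.

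\section{Proofs}\label{sec:proofs}

Fix $j$ and $t$, write $\tau=\tau_J$, and take $J$ large. We may assume $X^\nu_0=0$, and we set $\sigma^\nu_u=0$ for $u<0$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $j,t,\delta,\pi_1,\pi_2$. Suprema over $(l,s)$ are taken over $l\tau\in\mathcal{G}_J$ and $s\in[0,t]$.

We use one moment inequality. For $p\geq2$ and any martingale difference sequence $(d_k)$,
\begin{equation}\label{burk}
\Big\|\sum_kd_k\Big\|_p^2\leq C_p\Big\|\sum_kd_k^2\Big\|_{p/2}\leq C_p\sum_k\|d_k\|_p^2,
\end{equation}
where $C_p$ depends only on $p$. The first step is Burkholder's inequality \cite[Theorem 3.2]{Burkholder} and the second is Minkowski's.

\subsection{Proof of Theorem \ref{thm:main}}

We start with a known property of Daubechies' filters (cf.~\cite{Lai}) and include its proof.

\begin{lemma}\label{lem:filter}
We have $0\leq H_{j,L}\leq2^j$, and $H_{j,L}\to2^j1_{\Lambda_{-j}}$ a.e.~on $[-\pi,\pi]$ as $L\to\infty$.
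\end{lemma}

\begin{proof}
In Bernoulli trials with success probability $\sin^2(\lambda/2)$, the number $H_L(\lambda)/2$ is the probability that the $(L/2)$-th success occurs within $L-1$ trials. Hence $0\leq H_L\leq2$. By the law of large numbers, $H_L(\lambda)\to2\cdot1_{\{\cos\lambda<0\}}$ whenever $\cos\lambda\neq0$. By \eqref{gain}, $H_{j,L}$ is therefore bounded by $2^j$ and converges a.e.~to $2^j$ times the indicator of
\[
\{\cos\lambda>0,\ \dots,\ \cos(2^{j-2}\lambda)>0,\ \cos(2^{j-1}\lambda)<0\}.
\]
For $|\lambda|<\pi$ these conditions say successively that $|\lambda|<\pi/2,\dots,|\lambda|<\pi/2^{j-1}$ and $|\lambda|>\pi/2^j$.
\end{proof}

Let $N=\lfloor t/\tau\rfloor+1$, and regard sequences indexed by $0,\dots,N-1$ as vectors in $\mathbb{R}^N$. Let $U$ be the shift matrix, $(Ux)_k=x_{k-1}$ with $x_{-1}=0$. If $a(z)=\sum_{p\geq0}a_pz^p$ has summable coefficients, then $(a(U)x)_k=\sum_{p=0}^ka_px_{k-p}$, and Parseval's identity gives
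\begin{equation}\label{toeplitz}
\|a(U)\|_\op\leq\max_{|z|=1}|a(z)|.
\end{equation}
With $h(z)=\sum_ph_{j,p}z^p$ we have $\mathcal{W}^\nu_{jk}=(h(U)Y^\nu)_k$. Let $Q_{l,s}$ be the matrix with ones at the positions $(k,k+l)$, $k\in K(l,s)$, and zeros elsewhere. Since $\|Q_{l,s}\|_\op\leq1$, Lemma \ref{lem:filter} and \eqref{toeplitz} show that
\begin{equation}\label{bilinear}
S_{l,s}=\langle Y^1,M_{l,s}Y^2\rangle,\qquad M_{l,s}=h(U)^\top Q_{l,s}h(U),\qquad\|M_{l,s}\|_\op\leq2^j.
\end{equation}
We will compare $S_{l,s}$ with $c_lV_{l,s}$, where
\[
c_l=\int_{-\pi}^\pi D(\lambda)\Pi(\lambda)H_{j,L}(\lambda)e^{\ii l\lambda}f_J(\lambda/\tau)d\lambda,\qquad
V_{l,s}=(T-|l|\tau)\Sigma_s(l\tau).
\]
Note that $|c_l|\leq2^j$, because $D\leq1/(2\pi)$, $|\Pi|\leq1$ and $|f_J|\leq1$.

\begin{proposition}\label{prop:key}
If $L\tau\to0$, then $\mathcal{E}_J(\sigma^1,\sigma^2):=\sup_{l,s}|S_{l,s}-c_lV_{l,s}|\to^p0$.
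\end{proposition}

We prove this by reducing to indicator volatilities, and then estimating the fluctuation and the mean of $S_{l,s}$.

\subsubsection{Reduction to indicator volatilities}

Write $\|\sigma\|_{L^2}$ for the norm of a path in $L^2[0,t+1]$. The difference $S_{l,s}-c_lV_{l,s}$ is bilinear in $(\sigma^1,\sigma^2)$. By \eqref{bilinear} and the Schwarz inequality,
\begin{equation}\label{crude}
\mathcal{E}_J(\sigma^1,\sigma^2)\leq2^j\left(|Y^1||Y^2|+\|\sigma^1\|_{L^2}\|\sigma^2\|_{L^2}\right).
\end{equation}
Moreover, for all $x,y>0$ and all $J$,
\begin{equation}\label{lenglart}
P(|Y^\nu|>x)\leq y^2/x^2+P(\|\sigma^\nu\|_{L^2}\geq y).
\end{equation}
To see this, stop $X^\nu$ when its quadratic variation reaches $y^2$. This does not alter $Y^\nu$ on $\{\|\sigma^\nu\|_{L^2}<y\}$. Given the missing pattern, the nonzero entries of $Y^\nu$ are increments over disjoint intervals. For the stopped martingale we thus have $E|Y^\nu|^2\leq y^2$, and Markov's inequality gives \eqref{lenglart}.

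Let $I_i=[i2^{-m},(i+1)2^{-m})$ and $\sigma^{\nu,m}=\sum_{i\geq0}\sigma^\nu_{i2^{-m}}1_{I_i}$. This process is c\`adl\`ag and adapted. Since c\`adl\`ag paths are locally bounded and continuous almost everywhere, $\|\sigma^\nu-\sigma^{\nu,m}\|_{L^2}\to0$ a.s.~as $m\to\infty$. By bilinearity,
\[
\mathcal{E}_J(\sigma^1,\sigma^2)\leq\mathcal{E}_J(\sigma^{1,m},\sigma^{2,m})+\mathcal{E}_J(\sigma^1-\sigma^{1,m},\sigma^2)+\mathcal{E}_J(\sigma^{1,m},\sigma^2-\sigma^{2,m}).
\]
Apply \eqref{crude} and \eqref{lenglart} to the last two terms. In each resulting product, one factor tends to zero in probability as $m\to\infty$ and the other is bounded in probability, both uniformly in $J$. So it suffices to treat the first term for fixed $m$.

The It\^o integral of a step process is computed pathwise, so the random coefficients factor out:
\[
\mathcal{E}_J(\sigma^{1,m},\sigma^{2,m})\leq\sum_{0\leq i,i'\leq2^m(t+1)}\big|\sigma^1_{i2^{-m}}\sigma^2_{i'2^{-m}}\big|\,\mathcal{E}_J(1_{I_i},1_{I_{i'}}).
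\]
This is a finite sum. Hence, in the rest of the proof of Proposition \ref{prop:key}, \emph{we assume that each $\sigma^\nu$ is the indicator of a fixed dyadic interval}. For large $J$ its endpoints are multiples of $\tau$.

\subsubsection{The fluctuation}

Put $\Delta_kB^\nu=B^\nu_{(k+1)\tau}-B^\nu_{k\tau}$. The true returns $\xi^\nu_k=\sigma^\nu_{k\tau}\Delta_kB^\nu$ are, for each $\nu$, independent centered Gaussian variables of variance at most $\tau$. Define
\[
w^\nu_k=X^\nu_{(k+1)\tau}-\widetilde X^\nu_k,\qquad\eta^\nu_k=(\delta_{\nu,k+1}-\pi_\nu)w^\nu_k.
\]
Then \eqref{tick} becomes the autoregression
\[
\widetilde X^\nu_{k+1}=\pi_\nu\widetilde X^\nu_k+(1-\pi_\nu)X^\nu_{(k+1)\tau}-\eta^\nu_k.
\]
Taking differences gives $Y^\nu-\pi_\nu UY^\nu=(1-\pi_\nu)\xi^\nu+U\eta^\nu-\eta^\nu$, that is,
\begin{equation}\label{ar}
Y^\nu=\alpha_\nu(U)\xi^\nu+\beta_\nu(U)\eta^\nu,\qquad
\alpha_\nu(z)=\frac{1-\pi_\nu}{1-\pi_\nu z},\quad\beta_\nu(z)=\frac{z-1}{1-\pi_\nu z}.
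\end{equation}
By \eqref{toeplitz}, both matrices have operator norm $O(1)$.

The sequence $\eta^\nu$ is a martingale difference sequence for the filtration that reveals $B$ and the missing pattern of the other asset at the outset, and then $\delta_{\nu,1},\delta_{\nu,2},\dots$ one at a time. Also, $w^\nu_0=\xi^\nu_0$ and $w^\nu_k=\xi^\nu_k+\delta_{\nu,k}w^\nu_{k-1}$, with $\delta_{\nu,k}$ independent of $w^\nu_{k-1}$. Hence $\|w^\nu_k\|_{12}\leq\|\xi^\nu_k\|_{12}+\pi_\nu^{1/12}\|w^\nu_{k-1}\|_{12}$, and induction gives
\begin{equation}\label{moments}
\|\xi^\nu_k\|_{12}+\|\eta^\nu_k\|_{12}\lesssim\sqrt\tau.
\end{equation}

\begin{lemma}\label{lem:form}
Let $A$ be a deterministic $N\times N$ matrix with $\|A\|_\op\lesssim1$, and let $F=\langle x^1,Ax^2\rangle$ with $x^\nu\in\{\xi^\nu,\eta^\nu\}$. Then $\|F-E[F]\|_6\lesssim\sqrt\tau$. Moreover, $E[F]=0$ if $x^1=\eta^1$ or $x^2=\eta^2$.
\end{lemma}

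\begin{proof}
Suppose that $x^1=\eta^1$, and put $y=Ax^2$. The rows of $A$ have Euclidean norm $O(1)$ and $x^2$ is a martingale difference sequence, so \eqref{burk} and \eqref{moments} give $\|y_k\|_{12}\lesssim\sqrt\tau$. The vector $y$ is a function of $B$ and of the missing pattern of the second asset. Therefore $(\eta^1_ky_k)_k$ is again a martingale difference sequence. Thus $E[F]=0$ and, by \eqref{burk} and H\"older's inequality,
\[
\|F\|_6^2\lesssim\sum_{k=0}^{N-1}\|\eta^1_k\|_{12}^2\|y_k\|_{12}^2\lesssim N\tau^2\lesssim\tau.
\]
The case $x^2=\eta^2$ is symmetric.

In the remaining case, $F$ is a quadratic form in the centered Gaussian vector $(\xi^1,\xi^2)\in\mathbb{R}^{2N}$, given by a symmetric matrix of norm $\|A\|_\op/2$. The covariance matrix of this vector has norm at most $2\tau$, since $\|\langle u,\xi^1\rangle+\langle v,\xi^2\rangle\|_2\leq\sqrt\tau(|u|+|v|)$. By diagonalization, $F$ has the law of $\sum_{i=1}^{2N}\mu_i\gamma_i^2$, where the $\gamma_i$ are independent standard normal variables and $|\mu_i|\leq\tau\|A\|_\op$. Now \eqref{burk} gives $\|F-E[F]\|_6^2\lesssim\sum_i\mu_i^2\lesssim\tau$.
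\end{proof}

Substituting \eqref{ar} into \eqref{bilinear} expresses $S_{l,s}$ as a sum of four forms covered by Lemma \ref{lem:form}. Since $S_{l,s}$ depends on $(l,s)$ only through $(l,\lfloor s/\tau\rfloor)$, which takes $O(\tau^{-2})$ values, we obtain
\begin{equation}\label{fluct}
E\Big[\sup_{l,s}\big|S_{l,s}-E[S_{l,s}]\big|^6\Big]\lesssim\tau^{-2}\cdot\tau^3=\tau.
\end{equation}

\subsubsection{The mean}

Write $h(z)\alpha_\nu(z)=\sum_{p\geq0}a^\nu_pz^p$. By Lemma \ref{lem:form}, only the Gaussian form contributes to the mean, so
\[
E[S_{l,s}]=\sum_{k\in K(l,s)}E[Z^1_kZ^2_{k+l}],\qquad
Z^\nu_k=\sum_{p\geq0}a^\nu_p\sigma^\nu_{(k-p)\tau}\Delta_{k-p}B^\nu.
\]
We compare $Z^\nu_k$ with the stationary sequence $\zeta^\nu_k=\sum_{p\geq0}a^\nu_p\Delta_{k-p}B^\nu$. This is the Wiener integral of a function whose Fourier transform is $(\mathcal{F}1_{(0,\tau]})(\lambda)e^{-\ii k\tau\lambda}(h\alpha_\nu)(e^{\ii\tau\lambda})$. We have
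\[
|(\mathcal{F}1_{(0,\tau]})(\lambda)|^2=2\pi\tau^2D(\tau\lambda),\qquad
(h\alpha_1)(e^{\ii\lambda})\overline{(h\alpha_2)(e^{\ii\lambda})}=H_{j,L}(\lambda)\Pi(\lambda),
\]
and $f_J(\cdot/\tau)$ vanishes outside $[-\pi,\pi]$. Hence \eqref{csd} yields
\begin{equation}\label{cov}
E[\zeta^1_k\zeta^2_{k+l}]=\tau c_l.
\end{equation}

The coefficients of $\alpha_\nu$ form a geometric probability distribution, so Jensen's inequality gives $(a^\nu_p)^2\leq\sum_{q\geq0}(1-\pi_\nu)\pi_\nu^qh_{j,p-q}^2$, where $h_{j,p}=0$ outside $0\leq p<L_j$. Also $\sum_ph_{j,p}^2\leq2^j$ by Lemma \ref{lem:filter} and Parseval's identity. It follows that
\[
\sum_p(a^\nu_p)^2\lesssim1,\qquad\sum_pp\,(a^\nu_p)^2\lesssim L.
\]
The first bound shows that $Z^\nu_k$ and $\zeta^\nu_k$ have variance $O(\tau)$. Since $\sigma^\nu$ is the indicator of an interval, $\sigma^\nu_{(k-p)\tau}\neq\sigma^\nu_{k\tau}$ for at most $2p$ values of $k$. The second bound therefore gives
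\[
\sum_{k=0}^{N-1}E\big[(Z^\nu_k-\sigma^\nu_{k\tau}\zeta^\nu_k)^2\big]\leq2\tau\sum_pp\,(a^\nu_p)^2\lesssim L\tau.
\]
By the Schwarz inequality and \eqref{cov}, uniformly in $(l,s)$,
\[
E[S_{l,s}]=c_l\cdot\tau\sum_{k\in K(l,s)}\sigma^1_{k\tau}\sigma^2_{(k+l)\tau}+O(\sqrt{L\tau}).
\]
The Riemann sum on the right equals the integral defining $V_{l,s}$ with $[0,s]$ replaced by $[(L_j-1)\tau,(\lfloor s/\tau\rfloor+1)\tau)$. It thus differs from $V_{l,s}$ by at most $2L_j\tau$. Consequently,
\[
\sup_{l,s}\big|E[S_{l,s}]-c_lV_{l,s}\big|\lesssim\sqrt{L\tau}.
\]
Together with \eqref{fluct}, this proves Proposition \ref{prop:key}.\hfill$\Box$

\subsubsection{Completion of the proof of Theorem \ref{thm:main}}

We return to general volatilities. For $\lambda\in\Lambda_{-j}$ we have $f_J(\lambda/\tau)=R_je^{-\ii\theta_j\lambda/\tau}$. Hence, by Lemma \ref{lem:filter} and bounded convergence,
\[
\sup_l\big|c_l-R_j\Phi_j(l-\theta_j/\tau)\big|\leq\frac{1}{2\pi}\int_{-\pi}^\pi\big|H_{j,L}(\lambda)-2^j1_{\Lambda_{-j}}(\lambda)\big|d\lambda\to0.
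\]
Next, $|V_{l,s}|\leq\|\sigma^1\|_{L^2}\|\sigma^2\|_{L^2}$, and $\tau(n-|l|-L_j+1)=T-|l|\tau+o(1)$ uniformly in $l$, with $T-|l|\tau\geq T-\delta>0$. So \eqref{uniform} follows from Proposition \ref{prop:key}.

Finally, $\Sigma$ is bounded and uniformly continuous on $[0,t]\times[-\delta,\delta]$. Thus (a) follows from $\Phi_j(\pm\infty)=0$, and (b) from the continuity of $\Phi_j$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lag}}

We first show that $\Phi_j$ is positive on $[-\frac12,\frac12]$, a fact obtained in \cite{HK} by a trigonometric computation. Let $0<\lambda<\pi$ and $0\leq r<1$. The point $1-re^{\ii\lambda}$ lies on the half-open segment from $1$ to $1-e^{\ii\lambda}=2\sin(\lambda/2)e^{-\ii(\pi-\lambda)/2}$, so its argument belongs to $(-(\pi-\lambda)/2,0]$. The arguments of the two factors in the denominator of $\Pi(\lambda)$ have opposite signs, whence $|\arg\Pi(\lambda)|<(\pi-\lambda)/2$. For $|b|\leq\frac12$ this gives $\Re[\Pi(\lambda)e^{\ii b\lambda}]>0$, and so
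\[
\Phi_j(b)=2^{j+1}\int_{\pi/2^j}^{\pi/2^{j-1}}D(\lambda)\,\Re\big[\Pi(\lambda)e^{\ii b\lambda}\big]d\lambda>0.
\]
By continuity, $\phi:=\min_{|b|\leq1/2}\Phi_j(b)>0$.

Since $(n-1)\tau\to T$, \eqref{uniform} with $t=T+1$ and the uniform continuity of $\Sigma$ give
\[
\varepsilon_J:=\max_{\theta\in\mathcal{G}_J}\big|\hrho(\theta)-R_j\Sigma_T(\theta)\Phi_j((\theta-\theta_j)/\tau)\big|\to^p0.
\]
For large $J$, choose $\vartheta_J\in\mathcal{G}_J$ with $|\vartheta_J-\theta_j|\leq\tau/2$. Put $\widehat b_J=(\widehat\theta_j-\theta_j)/\tau$ and $\Sigma^*=\max_{|\theta|\leq\delta}|\Sigma_T(\theta)|$, which is a.s.~positive and finite. As $\widehat\theta_j$ is a maximizer,
\[
|R_j|\,\Sigma^*|\Phi_j(\widehat b_J)|+\varepsilon_J\geq|\hrho(\widehat\theta_j)|\geq|\hrho(\vartheta_J)|\geq\phi\,|R_j\Sigma_T(\vartheta_J)|-\varepsilon_J.
\]
Hence $|\Phi_j(\widehat b_J)|\geq\Gamma+o_p(1)$, where $\Gamma=\phi\,|\Sigma_T(\theta_j)|/\Sigma^*>0$ a.s. For every $x>0$ it follows that
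\[
\limsup_{J\to\infty}P(|\widehat b_J|>x)\leq P\Big(\Gamma\leq\sup_{|b|>x}|\Phi_j(b)|\Big).
\]
The right side tends to zero as $x\to\infty$, because $\Phi_j$ vanishes at infinity. Therefore $\widehat b_J=O_p(1)$.\hfill$\Box$

\end{document}
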